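\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ty}{\tilde{\by}}
\newcommand{\ta}{\tilde{\ba}}
\newcommand{\tb}{\tilde{\bb}}
\newcommand{\tgr}{\tilde{\bg}}
\newcommand{\tz}{\tilde{\bz}}
\newcommand{\tv}{\tilde{\bv}}
\newcommand{\tJ}{\tilde{\bJ}}
\newcommand{\tPhi}{\tilde{\Phi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
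\newcommand{\uL}{u_{\mathrm L}}
\newcommand{\uH}{u_{\mathrm H}}
\newcommand{\eps}{\varepsilon}

\title{A Short Roundoff Error Analysis for\\ Mixed Precision Training of Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural ordinary differential equations can be trained at reduced cost by evaluating the network in low precision and adding up the increments in high precision. The main theorem of Celledoni, Owren, Ruthotto, and Yang bounds the resulting componentwise relative errors of the states, adjoints, and weight gradient by $\mathcal O(\uL)+\mathcal O(\uH/h)$, where $\uL$ and $\uH$ are the unit roundoffs and $h$ is the step size. Their proof treats the three quantities separately. We prove all three bounds with one scalar recursion, which runs through the forward and backward passes in the order of execution. No higher order terms are discarded and the step size is not restricted. The constant for the gradient involves a lower bound on its entries. The original statement does not mention this dependence, and we show that it cannot be avoided.
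\end{abstract}

\section{Introduction}

Much of the arithmetic in deep learning is now carried out in 16-bit formats, with 32 bits reserved for sensitive operations such as long sums~\cite{Micikevicius}. Neural ordinary differential equations (neural ODEs)~\cite{Chen} are a demanding case for this practice. Every time step commits new rounding errors, and backpropagation inherits the errors of the forward solve.

Celledoni, Owren, Ruthotto, and Yang~\cite{CORY} designed a mixed precision scheme for these models. Their main result, \cite[Theorem~4.2]{CORY}, says that the low-precision contribution to the relative error does not grow with the number of steps. The proof derives a recursion for the componentwise relative error of the state, derives a second one for the adjoint, substitutes the solution of the first into the second, and adds a third argument for the gradient. Most of the effort goes into the denominators, which change at every step. They lead to estimates for matrices such as
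\[
\operatorname{diag}(\ty_{i+1})^{-1}(\mathbf I+hD\Phi)\operatorname{diag}(\ty_i),
\]
from which higher order terms are then dropped.

This paper gives a simpler proof. Its contributions are the following.
\begin{enumerate}
\item \textbf{One recursion.} We follow a single number, the largest absolute error so far plus a fixed offset. Every time step, forward or backward, multiplies it by at most $1+\mathcal O(h)$, and the switch between the passes multiplies it by $\mathcal O(1)$.
\item \textbf{Division at the end.} Relative errors are never propagated. The hypotheses keep the denominators from shrinking by more than a constant factor, so we can divide after the recursion has been solved.
\item \textbf{A precise gradient statement.} We make explicit how the gradient bound depends on the smallest entry of the gradient, and show by example that the bound is false without this dependence.
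\end{enumerate}

Section~\ref{sec:background} fixes notation and reviews earlier work, and Section~\ref{sec:scheme} recalls the scheme. The theorem and its proof are in Section~\ref{sec:roundoff}. Section~\ref{sec:discussion} compares the two proofs. Appendix~\ref{sec:appendix} contains the example and settles a point about the hypotheses.

\section{Background}\label{sec:background}

\paragraph{Notation}
A tilde marks a computed quantity, and $\|\cdot\|$ is the infinity norm or the matrix norm it induces. Absolute values, quotients, and inequalities of vectors are taken entrywise. A scalar that is added to or compared with a vector acts on every entry. As in the lemmas of~\cite{CORY}, the relative error is
\[
\bdelta_{\bx}=(\bx-\tilde\bx)/\tilde\bx,
\]
defined for vectors without zero entries. Dividing by $\bx$ instead changes its norm by at most a factor of two, as soon as either version has norm at most $1/2$. The low and high unit roundoffs are $\uL$ and $\uH$, and
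\[
\eps=\uL+\uH/h .
\]
We write $X\lesssim Y$ if $X\le cY$, where $c$ depends only on the final time $T$ and on the constant $K$ of Assumption~\ref{ass}.

\paragraph{Roundoff in time integration}
The accumulation of roundoff in one-step methods at the rate $1/h$ is classical; see Henrici~\cite{Henrici} and the review by Spijker~\cite{Spijker}. Explicit methods with low-precision evaluations and high-precision updates are studied in~\cite{Croci,AlSayed}. Barad~\cite{Barad} separates the two sources of error through a modified equation, and attributes a forward bound of the form $\mathcal O(\uL+\uH T/h)$ to a survey by Andena and Croci. These works concern the forward solve. Griewank, Kulshreshtha, and Walther~\cite{Griewank} prove backward stability of algorithmic differentiation for general programs. The only earlier proof we know of the theorem considered here is the one in~\cite{CORY}.

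\paragraph{Ideas used in the proof}
The individual ingredients are known, and our contribution is their arrangement. Adding an offset to make a recursion homogeneous is the textbook proof of the discrete Gronwall inequality. A running maximum is the usual device for recursions with memory. Treating the weight gradient as a block of the adjoint is standard; see, for example,~\cite{Chen}. Finally, the error of a sum rounded to nearest is no larger than either summand~\cite{Shewchuk}. Rump~\cite{Rump} used this fact to remove higher order terms from summation bounds, and it serves the same purpose here.

\section{The Mixed Precision Scheme}\label{sec:scheme}

We use the model of~\cite[Section~4]{CORY}. The weights $\btheta\in\R^p$ are fixed, the step size is $h=T/N$, and running costs are included in the state. Let $\Phi:\R^d\to\R^d$ be the increment function of the integrator, whose dependence on time, $h$, and $\btheta$ is not displayed, and let $C$ be the terminal cost. We stack the adjoint $\ba_i\in\R^d$ and the partially summed gradient $\bg_i\in\R^p$, and do the same with the transposed Jacobians:
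\[
\bb_i=\begin{bmatrix}\ba_i\\ \bg_i\end{bmatrix},
\qquad
\bJ=\begin{bmatrix}(\partial\Phi/\partial\by)^\top\\ (\partial\Phi/\partial\btheta)^\top\end{bmatrix}.
\]
For $0\le i<N$, the exact and the mixed precision computations are
\begin{equation}\label{eq:scheme}
\begin{aligned}
\by_{i+1}&=\by_i+h\Phi(\by_i), &\qquad
\ty_{i+1}&=Q\bigl(\ty_i+h\tPhi(\ty_i)\bigr),\\
\bb_N&=\bigl(\nabla C(\by_N),\mathbf 0\bigr), &
\tb_N&=\bigl(\nabla\tilde C(\ty_N),\mathbf 0\bigr),\\
\bb_i&=\bb_{i+1}+h\bJ(\by_i)\ba_{i+1}, &
\tb_i&=Q\bigl(\tb_{i+1}+h\tJ_i\ta_{i+1}\bigr).
\end{aligned}
\end{equation}
The gradient is $\bg=\bg_0$. Here $Q$ rounds to the nearest high-precision number, and $\ty_0$ and $\tb_N$ are representable in high precision. The low-precision evaluations $\tPhi(\ty_i)$, $\nabla\tilde C(\ty_N)$, and $\tJ_i$ include the quantization of their inputs. In particular, quantizing the adjoint multiplies it by a diagonal matrix $\mathbf I+\mathcal O(\uL)$, which is part of $\tJ_i$. As in the rounding model of~\cite{CORY}, overflow and underflow are excluded, so scaling the adjoint by a power of two has no effect. The adjoint increment is printed with a minus sign in~\cite{CORY}; nothing below depends on that sign.

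Every update in~\eqref{eq:scheme} has the form $\tz^+=Q(\tz+h\tv)$ with $\tz$ representable. It satisfies
\begin{equation}\label{eq:round}
|\tz+h\tv-\tz^+|\le \uH|\tz^+|
\qquad\text{and}\qquad
|\tz^+-\tz|\le 2h|\tv| .
\end{equation}
The first inequality is the standard rounding model~\cite[Chapter~2]{Higham}. The second holds because each entry of $\tz^+$ is at least as close to that of $\tz+h\tv$ as the entry of $\tz$ is.

\section{Roundoff Error Analysis}\label{sec:roundoff}

We restate the parts of~\cite[Assumption~4.1]{CORY} that we need, with one letter for all the constants.

\begin{assumption}\label{ass}
There is a constant $K\ge1$, independent of $h$, $\uL$, and $\uH$, such that the following hold at every step.
\begin{enumerate}
\item \textbf{Regularity.} The maps $\Phi$, $\bJ$, and $\nabla C$ are $K$-Lipschitz in $\by$, and $\|\bJ(\by)\|\le K$ and $\|\tJ_i\|\le K$.
\item \textbf{Behavior of the iterates.} With $d\ta_{i+1}$ denoting the first $d$ entries of $\tJ_i\ta_{i+1}$,
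\begin{gather}
\|\ty_i\|\le K,\qquad K^{-1}\le|\ta_N|\le K,\label{eq:M}\\
|\tPhi(\ty_i)|\le K|\ty_{i+1}|,\qquad |d\ta_{i+1}|\le K|\ta_i|,\label{eq:G}\\
\|\ty_i\|\le K|\ty_{i+1}|.\label{eq:mu}
\end{gather}
\item \textbf{Accuracy of the evaluations.}
\begin{equation}\label{eq:eval}
\begin{gathered}
|\Phi(\ty_i)-\tPhi(\ty_i)|\le K\uL|\tPhi(\ty_i)|,\qquad
|\nabla C(\ty_N)-\ta_N|\le K\uL|\ta_N|,\\
\|\bJ(\ty_i)-\tJ_i\|\le K\uL\|\tJ_i\|.
\end{gathered}
\end{equation}
\end{enumerate}
\end{assumption}

In the notation of~\cite{CORY}, \eqref{eq:M} corresponds to $M_{\by}$, $m_{\nabla C}$, and the bound on $\nabla C$, \eqref{eq:G} to $G_{\by}$ and $G_{\ba}$, and \eqref{eq:mu} to $\mu_{\by}$. (By~\eqref{eq:eval}, $\ta_N$ and $\nabla C(\ty_N)$ agree entrywise up to a factor $1+\mathcal O(\uL)$.) We read these hypotheses as the proofs in~\cite{CORY} use them, which means three things. First, they are imposed at the computed states. Second, the Jacobian includes the derivatives with respect to the weights. This is needed only for the gradient, since one may take $p=0$ for the other two claims. Third, $m_{\nabla C}$ bounds every entry from below. Appendix~\ref{sec:normwise} shows that the normwise bound printed in~\cite{CORY} is also enough.

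\begin{theorem}[Main result]\label{thm}
Let Assumption~\ref{ass} hold and let $\|\bdelta_{\by_0}\|\le K(\uL+\uH/h)$. There is a constant $c$, depending only on $K$ and $T$, such that for all $N\ge1$ and $0\le i\le N$:
\begin{enumerate}
\item the state satisfies $\|\bdelta_{\by_i}\|\le c\,(\uL+\uH/h)$;
\item the adjoint satisfies $\|\bdelta_{\ba_i}\|\le c\,(\uL+\uH/h)$;
\item the gradient satisfies $\|\bg-\tgr\|\le c\,(\uL+\uH/h)$, and hence $\|\bdelta_{\bg}\|\le (c/m_{\bg})(\uL+\uH/h)$ whenever $|\tgr|\ge m_{\bg}>0$.
\end{enumerate}
\end{theorem}

The quantity $m_{\bg}$ does not appear in~\cite{CORY}, where the argument for the gradient estimates the absolute error. It has to be understood as part of the $\mathcal O$-constant there, because the third claim is otherwise false; see Appendix~\ref{sec:example}.

\begin{lemma}[Size of the iterates]\label{lem:size}
Under Assumption~\ref{ass}, we have $|\ty_j|\lesssim|\ty_i|$ for $j\le i$, $|\ta_i|\gtrsim1$, and $\|\tb_i\|\lesssim1$.
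\end{lemma}

\begin{proof}
The second inequality in~\eqref{eq:round}, together with~\eqref{eq:G} and $\|\tJ_i\|\le K$, gives
\[
|\ty_i|\le(1+2Kh)|\ty_{i+1}|,\qquad
|\ta_{i+1}|\le(1+2Kh)|\ta_i|,\qquad
\|\tb_i\|\le(1+2Kh)\|\tb_{i+1}\|.
\]
Iterate, and use $(1+2Kh)^N\le e^{2KT}$ and~\eqref{eq:M}.
\end{proof}

We now list all vectors in the order in which they are computed,
\[
(\bz_0,\dots,\bz_{2N+1})=(\by_0,\dots,\by_N,\bb_N,\dots,\bb_0).
\]

\begin{lemma}[Absolute error]\label{lem:error}
Under the hypotheses of Theorem~\ref{thm}, for $0\le n\le 2N+1$,
\[
\|\bz_n-\tz_n\|\lesssim\eps\max_{k\le n}\|\tz_k\|.
\]
\end{lemma}

\begin{proof}
Fix $n$, let $s=\max_{k\le n}\|\tz_k\|$, and put
\[
P_k=\eps s+\max_{j\le k}\|\bz_j-\tz_j\|,
\qquad\text{so that}\qquad P_0\le(1+K)\eps s .
\]
Let $k<n$. Producing $\bz_{k+1}$ takes one evaluation $\bv$, namely $\Phi(\by_i)$, $(\nabla C(\by_N),\mathbf 0)$, or $\bJ(\by_i)\ba_{i+1}$, whose arguments come from $\bz_0,\dots,\bz_k$. Replacing these arguments by the computed ones changes $\bv$ by $\lesssim P_k$. Indeed, $\Phi$ and $\nabla C$ are Lipschitz, and
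\[
\|\bJ(\by_i)\ba_{i+1}-\bJ(\ty_i)\ta_{i+1}\|
\le K\|\ba_{i+1}-\ta_{i+1}\|+K\|\by_i-\ty_i\|\,\|\ta_{i+1}\|,
\]
where $\|\ta_{i+1}\|\lesssim1$ by Lemma~\ref{lem:size}. By~\eqref{eq:eval}, \eqref{eq:G}, and $\|\tJ_i\|\le K$, evaluating in low precision adds at most $K^2\uL s\le K^2P_k$. Thus the computed value $\tv$ satisfies $\|\bv-\tv\|\le c_1P_k$ with $c_1=c_1(K,T)$.

For $k=N$ we have $\bz_{k+1}=\bv$ and $\tz_{k+1}=\tv$, so $P_{N+1}\le(1+c_1)P_N$. For every other $k$ we have $\bz_{k+1}=\bz_k+h\bv$ and $\tz_{k+1}=Q(\tz_k+h\tv)$. By~\eqref{eq:round}, the rounding costs at most $\uH s\le hP_k$, so
\[
P_{k+1}\le\bigl(1+(1+c_1)h\bigr)P_k .
\]
There are at most $2N$ such steps. Hence $P_n\le(1+c_1)e^{2(1+c_1)T}P_0\lesssim\eps s$.
\end{proof}

It remains to divide.

\begin{proof}[Proof of Theorem~\ref{thm}]
All computed vectors have norm $\lesssim1$, by~\eqref{eq:M} and Lemma~\ref{lem:size}. So Lemma~\ref{lem:error} gives $\|\bb_i-\tb_i\|\lesssim\eps$. This proves the third claim and, since $|\ta_i|\gtrsim1$, the second.

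The first claim is a hypothesis for $i=0$. For $0\le i<N$, the two lemmas and~\eqref{eq:mu} give $\|\by_i-\ty_i\|\lesssim\eps\|\ty_i\|\lesssim\eps|\ty_{i+1}|$. We subtract the two forward updates in~\eqref{eq:scheme} and use \eqref{eq:round}, \eqref{eq:G}, \eqref{eq:eval}, and $h\le T$ to get
\[
|\by_{i+1}-\ty_{i+1}|
\le(1+Kh)\|\by_i-\ty_i\|+(K^2h\uL+\uH)|\ty_{i+1}|
\lesssim\eps|\ty_{i+1}| .\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Both proofs rest on a Gronwall-type estimate, and they differ in what is propagated. Since we propagate an absolute error, no rescaled step matrices or Taylor expansions are needed. Since $P_k$ remembers all earlier errors, the effect of the forward solve on the backward pass needs no separate substitution. The gradient is a block of $\bb_0$ and needs no argument of its own.

The shorter proof also gives slightly more. In~\cite{CORY}, an amplification factor $1+\mathcal O(h)+\uH$ is replaced by $1+\mathcal O(h)$, which is justified only while $N\uH$ stays bounded. Here the second inequality in~\eqref{eq:round} keeps $\uH$ out of that factor, so the theorem holds for every $N$. Moreover, the constant $\mu_{\by}$, which compares the largest and smallest entries of consecutive states, appears in an exponent in~\cite{CORY}. We use~\eqref{eq:mu} once, after the recursion, so $\mu_{\by}$ enters the state bound linearly and does not enter the other two.

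The limitations of the original analysis remain. The constants are worst-case ones, the floating-point range is not modeled, and componentwise relative bounds need entries that stay away from zero.

\appendix

\section{Lower Bounds on the Denominators}\label{sec:appendix}

This appendix concerns the formulation of Theorem~\ref{thm} and is not used in its proof.

\subsection{Cancellation in the gradient}\label{sec:example}

Take $d=p=1$, $T=1$, $y_0=1$, and $C(y)=y$. Let $\Phi(y,\theta)=1+\theta\varphi(y)$ at $\theta=0$, where $\varphi$ is smooth, has compact support, and equals $y-3/2$ on $[1,2]$. Use binary formats with $\uL=2^{-t}$, $t\ge2$, and $\uH\le\uL^2$. Choose $h=2\uL$ and $\tilde y_0=1+h$. Then $\uL\le\eps\le3\uL/2$ and $|\delta_{y_0}|\le2\eps$.

We have $y_i=1+ih$, $\tilde y_i=y_i+h$, and $a_i=\tilde a_i=1$, and all evaluations and updates are exact. Indeed, for $i<N$ both $\tilde y_i\in[1,2]$ and $\tilde y_i-3/2$ are low-precision numbers, and $\tilde y_N=2+h$ is a high-precision number. The partial sums of the gradient are integer multiples of $h^2$ of modulus at most $1/2$, so they too are high-precision numbers. Assumption~\ref{ass} and~\cite[Assumption~4.1]{CORY} therefore hold with constants independent of $t$. However,
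\[
g=h\sum_{i=0}^{N-1}\Bigl(ih-\frac12\Bigr)=-\frac h2,
\qquad
\tilde g=g+h=\frac h2 .
\]
So $|\delta_g|=2$ with either choice of denominator, while $\eps\to0$ as $t\to\infty$. With $m_g=|\tilde g|=\uL$, the bound in the third claim is attained up to a constant.

\subsection{A normwise lower bound on the terminal adjoint}\label{sec:normwise}

Suppose that $|\ta_N|\ge K^{-1}$ in~\eqref{eq:M} is replaced by
\[
\|\ba_N\|\ge K^{-1}
\qquad\text{and}\qquad
\|\ta_N\|\le K|\ta_{N-1}|,
\]
which follow from the definitions of $m_{\nabla C}$ and $\mu_{\ba}$ as printed in~\cite{CORY}. We show that, for a fixed problem, $\|\bdelta_{\ba_i}\|=\mathcal O(\eps)$ still holds as $\eps\to0$, uniformly in $i$ and $N$.

The replaced inequality served only to obtain $|\ta_i|\gtrsim1$ for the final division. So $\|\ba_i-\ta_i\|\lesssim\eps$ remains true, and $\|\ta_N\|\ge1/(2K)$ for small $\eps$. The proof of Lemma~\ref{lem:size} then gives
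\[
|\ta_i|\gtrsim|\ta_{N-1}|\ge\|\ta_N\|/K\gtrsim1\qquad\text{for } i<N.
\]
If $h\le1/(4K)$, then \eqref{eq:round} and~\eqref{eq:G} also give $|\ta_N|\ge(1-2Kh)|\ta_{N-1}|\gtrsim1$. Only finitely many values of $N$ remain. For each of them $\ba_N$ is a fixed vector, which has no zero entries if its relative error is defined in the sense of~\cite{CORY}, and $|\ta_N|\ge|\ba_N|/2$ for small $\eps$. In all cases the denominators are bounded below, and the claim follows.

\end{document}
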